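# Hardness of Optimizing Mean Field Spin Glasses with Adaptive External Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing finds approximate ground states of mean-field Ising spin glasses with no overlap gap, provided the external field is independent of the couplings. We ask what happens if the field can be adjusted after the couplings are seen.

Consider the Sherrington–Kirkpatrick model under the no overlap gap condition, which recent preprints establish at zero field. For small $\varepsilon>0$, we compute in polynomial time a perturbation of the field, of average size at most $\varepsilon$ per site, that opens an overlap gap. With high probability, any normalized polynomial algorithm of degree $o(N)$ in the couplings then misses the maximum by $c\varepsilon/\log^5(1/\varepsilon)$ per site, and so does any Lipschitz algorithm. Ignoring the perturbation costs at most $2\varepsilon$, so this is sharp up to the logarithm. A polynomial-time algorithm of any kind that did better would solve the large average submatrix problem in its overlap gap regime. For every mixed $p$-spin Ising model, we also show that perturbations of arbitrarily small sup norm force a positive loss per site on low-degree and Lipschitz algorithms.

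## 1 Introduction

A guarantee for a random optimization problem is most useful when it survives small changes to the input. We study what looks like the mildest possible change to a spin glass Hamiltonian, the addition of a weak linear term.

Fix an exponentially decaying sequence $(c_p)_{p\ge2}$ of non-negative numbers, not all zero, and a law $\mathcal L_h$ with finite second moment. Let $g=(g_{i_1,\dots,i_p})$ be a family of independent standard Gaussians. Let $h_1,\dots,h_N\sim\mathcal L_h$ be i.i.d. and independent of $g$. The mixed $p$-spin Hamiltonian with mixture $\xi(t)=\sum_pc_p^2t^p$ is
$$
H_N(x)=\langle h,x\rangle+\widetilde H_N(x),\qquad \widetilde H_N(x)=\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}.
$$
We maximize over $\Sigma_N=\{-1,1\}^N$, and call $\sigma$ a *$\kappa$-maximizer* of $H$ if $H(\sigma)\ge\max_{\Sigma_N}H-\kappa N$. The Sherrington–Kirkpatrick (SK) model is the case $\xi(t)=t^2/2$.

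Following Subag's work on the sphere [Sub21], the papers [Mon19, AMS21] gave approximate message passing (AMP) algorithms for the cube. At zero field, and under a no overlap gap condition, these find $\kappa$-maximizers for every $\kappa>0$. Sellke [Sel21] extended this to external fields and gave a branching algorithm that produces many approximate maximizers at prescribed distances. For zero-field SK, the condition is established in the preprints [Che26, Ope26]; see [Lop26a, Lop26b] for positive temperature. Under it, the running time can be made polynomial in $1/\kappa$ [HCKO26]. AMP can also be simulated when a small principal submatrix of the couplings is corrupted [IS24, IS25]. The familiar hardness results for SK concern other tasks, such as certification [BKW20], exact computation of the partition function [GK18], and finding gapped local maxima [HS25].

The field in [Sel21] may be random or deterministic, but it must be independent of $g$ [Sel21, Remark 1.8]. Is that hypothesis needed only for the analysis? To make the question precise, call any random vector $u\in\mathbb R^N$, which may depend on $(g,h)$, a *perturbation*, and put
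$$
H_N^u(\sigma)=H_N(\sigma)+\langle u,\sigma\rangle .
$$
The algorithm is given $(g,h,u)$. If $\|u\|_1\le\varepsilon N$, then
$$
\text{every $\delta$-maximizer of $H_N$ is a $(2\varepsilon+\delta)$-maximizer of $H_N^u$.}\tag{1.1}
$$
Thus one can ignore $u$ at a cost of $2\varepsilon$, and one might expect to avoid this cost by using $u$. We show that in the SK model a broad class of algorithms can save at most a logarithmic factor.

The obstruction comes from the absence of an overlap gap in the original model. Because branching AMP produces two approximate maximizers at a small distance, its outputs have many spins that are cheap to flip. A weak field can release some of these spins and hold the others in place. We select the released spins so that their couplings encode a large average submatrix problem.

### 1.1 The SK Model in an Adaptive Field

Our unconditional lower bounds apply to the following algorithms.

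**Definition 1.1.** Consider an algorithm with output $\sigma_i=\operatorname{sign}(f_i(g,h,u,\omega)-U_i)$, where $f$ is measurable and $\mathbb R^N$-valued. The seed $\omega$ and the i.i.d. variables $U_i\sim\mathrm{Unif}[-1,1]$ are independent of each other and of the input. The algorithm is *stable* if one of the following holds for some $D=o(N)$.

1. For each fixed $(h,u,\omega)$, $f$ is a polynomial in $g$ of degree at most $D$. Moreover $\mathbb E\|f\|^2=O(N)$.
2. For each fixed $(h,u,\omega)$, $f$ is $\sqrt D$-Lipschitz in $g$ for the Euclidean norms.

The first class is that of [GJW24, HS25]. The second, with $D=O(1)$, is used in [HS21] to capture gradient descent and AMP with a bounded number of steps. We place no restriction on how $f$ depends on the field.

Following [Sel21, Definition 1.3], we say $(\xi,\mathcal L_h)$ has *no overlap gap* if the minimizer $\gamma_*$ of the zero-temperature Parisi functional is optimizable. By [Sel21, Lemma 1.5], this holds when $\gamma_*$ is strictly increasing on $[\underline q,1)$, where $\underline q=\inf\{t:\gamma_*(t)>0\}$. For SK with $\mathcal L_h=\delta_0$, strict increase on $[0,1)$ is [Che26, Theorem 1.3]. We use the condition only through Proposition 2.1.

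**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $\xi(t)=t^2/2$, suppose $(\xi,\mathcal L_h)$ has no overlap gap, and let $\varepsilon>0$ be sufficiently small. Then there are a constant*
$$
\kappa\ge\frac{c\,\varepsilon}{\log^5(1/\varepsilon)}
$$
*and a randomized polynomial-time algorithm that computes from $(g,h)$ a perturbation $u$ with*
$$
\|u\|_1\le\varepsilon N,\qquad\|u\|_\infty\le\varepsilon^{1/3}
$$
*and the following properties.*

*(a) Every stable algorithm outputs a $\kappa$-maximizer of $H_N^u$ with probability $o(1)$.*

*(b) There are constants $0<\nu_1<\nu_2$ such that, with probability $1-o(1)$, no two $\kappa$-maximizers of $H_N^u$ are at Hamming distance in $[\nu_1N,\nu_2N]$, while some two are at distance greater than $\nu_2N$.*

By (1.1), the algorithm of [Sel21] loses at most $2\varepsilon+\delta$ for any $\delta>0$. The power of $\varepsilon$ in Theorem 1 is therefore optimal.

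### 1.2 General Algorithms and Large Average Submatrices

The construction is also an average-case reduction. Let $\mathrm{GOE}(n)$ be the law of a symmetric $n\times n$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Given $Y\sim\mathrm{GOE}(n)$, the large average submatrix problem is to maximize $\langle x,Yx\rangle$ over $x\in\{0,1\}^n$ with exactly $\lfloor\rho n\rfloor$ ones. Here $\rho>0$ is a small absolute constant, fixed in Subsection 2.2.

**Theorem 2.** *Take $u$ and $\kappa$ from Theorem 1, under the same hypotheses. Suppose some polynomial-time algorithm finds a $\kappa$-maximizer of $H_N^u$ with probability at least $p$. Then some polynomial-time algorithm attains $0.969$ times the optimum of the large average submatrix problem with probability at least $p-o(1)$.*

This ratio lies in the overlap gap regime, by Lemma 2.3. For comparison, Gamarnik and Li [GL18] studied small submatrices of an i.i.d. matrix. They obtained the ratio $2\sqrt2/3\approx0.943$ algorithmically and found an overlap gap above $5/(3\sqrt3)\approx0.962$. Principal submatrices of linear size were studied in [GJS21].

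### 1.3 Mixed Spin Glasses

If we give up the sharp rate and the efficient construction of $u$, we need no assumption on the model.

**Theorem 3.** *For every $(\xi,\mathcal L_h)$ and $\varepsilon>0$ there are $\kappa>0$ and a perturbation $u$ with $\|u\|_\infty\le\varepsilon$ such that every stable algorithm outputs a $\kappa$-maximizer of $H_N^u$ with probability $o(1)$.*

**Remark 1.2.** The cube matters here. Maximizing a quadratic plus a linear function on the sphere is a trust-region problem, so the spherical SK model is tractable in every field. We leave other spherical mixtures open, as well as the removal of the logarithm in Theorem 1.

## 2 Technical Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Sets are identified with their indicator vectors, $|x|$ is the size of $x$, and a *$k$-set* is a set of size $k$. The principal submatrix of $M$ on $A$ is $M_{AA}$.

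"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed. We often use that $Y\sim\mathrm{GOE}(n)$ has $\|Y\|\le3\sqrt n$ w.h.p. Running times assume exact real arithmetic and linear algebra, Gaussian sampling, and, as in [Sel21], oracle access to the solution of the Parisi PDE.

### 2.1 Review of Branching AMP

In the SK model, $\widetilde H_N(x)=\frac12\langle x,Jx\rangle$ with $J=(g+g^\top)/\sqrt{2N}$, so that $\sqrt NJ\sim\mathrm{GOE}(N)$. An AMP iteration accesses $J$ through one product $Jv$. We need the branching theorem only for a two-point ultrametric space.

**Proposition 2.1** ([Sel21, Theorem 4]). *Let $\xi(t)=t^2/2$ and assume no overlap gap. For all small $\theta>0$ and all $\delta>0$, there is a polynomial-time algorithm that accesses $J$ through a bounded number of matrix-vector products and w.h.p. outputs two $\delta$-maximizers of $H_N$ at Hamming distance in $[\theta^2N,2\theta^2N]$.*

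A *query $\sigma$-algebra* $\mathcal F$ is one generated by a random element independent of $J$ together with products $Jv_1,\dots,Jv_d$. Here $d$ is bounded, and each $v_j$ is a function of that element and the preceding products. Let $P$ project onto the span of the $v_j$ and put $P^\perp=I-P$. Then
$$
J=M+P^\perp JP^\perp,\qquad M=JP+PJ-PJP.\tag{2.1}
$$
The matrix $M$ is $\mathcal F$-measurable and has rank at most $2d$. By the standard conditioning lemma [Bol14, BM11], the law of $P^\perp JP^\perp$ given $\mathcal F$ is that of $P^\perp J'P^\perp$ for an independent copy $J'$ of $J$.

**Lemma 2.2.** *W.h.p., $\|J_{AA}\|\le5\sqrt{\tau\log(e/\tau)}$ for all $\tau\in(0,1]$ and all $A$ with $|A|\le\tau N$.*

*Proof.* For a fixed $j$-set $A$ we have $\mathbb P(\|J_{AA}\|>2\sqrt{j/N}+t)\le2e^{-Nt^2/4}$. Take $t^2=8(j/N)\log(eN/j)$. There are at most $(eN/j)^j$ such sets, so the total failure probability is at most $2\sum_{j=1}^N(j/eN)^j=o(1)$. Finally, $\tau\log(e/\tau)$ increases on $(0,1]$. ∎

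### 2.2 Properties of the Submatrix Problem

For $\rho\in(0,1)$ put
$$
k=\lfloor\rho n\rfloor,\qquad E_*=2(\rho n)^{3/2}\sqrt{\log(1/\rho)},\qquad\zeta=\frac{E_*}{1000\,n^{3/2}}\le1 .
$$
The next two lemmas are proved in Section 6.

**Lemma 2.3.** *The following hold if $\rho$ is sufficiently small and $Y\sim\mathrm{GOE}(n)$.*

*(a) W.h.p., every $k$-set $x$ has $\langle x,Yx\rangle\le1.001E_*$, and two disjoint $k$-sets have $\langle x,Yx\rangle\ge0.999E_*$.*

*(b) Let $Y'=tY+\sqrt{1-t^2}\,\widehat Y$, where $t\in[0,1]$ and $\widehat Y$ is an independent copy of $Y$. For large $n$, the probability that some $k$-sets $x,x'$ satisfy*
$$
\langle x,Yx\rangle\ge0.97E_*,\qquad\langle x',Y'x'\rangle\ge0.97E_*,\qquad\langle x,x'\rangle/k\in[0.3,0.4]
$$
*is at most $e^{-k}$. If $t\le0.05$, the same holds with $[0.3,1]$ in place of $[0.3,0.4]$.*

We fix such a $\rho$, which makes $\zeta$ an absolute constant. For $x\subseteq[n]$, let $\bar x$ be the $k$-set obtained by adding or deleting $\big||x|-k\big|$ elements, smallest indices first. We say that $x$ *solves* $Y$ if
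$$
\big||x|-k\big|\le k/100\qquad\text{and}\qquad\langle\bar x,Y\bar x\rangle\ge0.97E_*.
$$
The size constraint will be enforced by a penalty. For $x\subseteq[n]$ define
$$
F(x)=\langle x,Yx\rangle-\Lambda n^{-1/2}(|x|-k)^2 .
$$

**Lemma 2.4.** *For a large absolute constant $\Lambda$, w.h.p. $0.999E_*\le\max F\le1.002E_*$ and every $x$ with $F(x)\ge0.98E_*$ solves $Y$.*

### 2.3 Encoding the Submatrix Problem

A field cannot create the quadratic penalty in $F$, so we must find it among the existing couplings. The next proposition does this inside any set of linear size selected with a bounded number of queries. Its proof is in Section 7.

**Proposition 2.5.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Fix $\beta\in(0,1]$ and $\lambda\in[0,\Lambda]$, and put $n=\lfloor c_1\beta N/\log(e/\beta)\rfloor$. Let $\mathcal F$ be a query $\sigma$-algebra. Let $\sigma^0\in\Sigma_N$ and a $\lfloor\beta N\rfloor$-set $B$ be $\mathcal F$-measurable, and write $\widetilde J_{ij}=\sigma_i^0\sigma_j^0J_{ij}$.*

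*Using extra randomness, one can construct a $\sigma$-algebra $\mathcal G\supseteq\mathcal F$, a $\mathcal G$-measurable $n$-set $S\subseteq B$, and $Y\sim\mathrm{GOE}(n)$ independent of $\mathcal G$, such that:*

*(a) $J=J_0+N^{-1/2}VYV^\top$ for $\mathcal G$-measurable matrices $J_0,V$ with $\|V\|\le1$.*

*(b) W.h.p., $\big\|\sqrt N\widetilde J_{SS}-Y+\lambda n^{-1/2}\mathbf 1\mathbf 1^\top\big\|\le\zeta\sqrt n$.*

*Given $J$, the queries, $\sigma^0$ and $B$, the objects $S,Y,J_0,V$ are computable in polynomial time.*

We identify $S$ with $[n]$ in increasing order. When $\lambda=\Lambda$, expanding the square in $F$ shows that on the event in (b), all $x\subseteq S$ satisfy
$$
\left|\langle x,\widetilde Jx\rangle+\frac{2\Lambda k}{\sqrt{nN}}|x|-\frac{F(x)}{\sqrt N}-\frac{\Lambda k^2}{\sqrt{nN}}\right|\le0.001\frac{E_*}{\sqrt N}.\tag{2.2}
$$

**Definition 2.6.** Let $n/N$ tend to a positive limit. A perturbation $u$ *encodes* $Y\sim\mathrm{GOE}(n)$ *at accuracy $\kappa$* if there is a $\sigma$-algebra $\mathcal G$, independent of $Y$, with the following properties.

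1. The vectors $h,u$, an $n$-set $S$ and a point $\sigma^0\in\Sigma_N$ are $\mathcal G$-measurable.
2. $g=\Psi(Y)$ for a $\mathcal G$-measurable affine map $\Psi$ with $\|\Psi(Y)-\Psi(Y')\|\le\|Y-Y'\|_F/\sqrt2$.
3. W.h.p., for every $\kappa$-maximizer $\sigma$ of $H_N^u$, the set $\{i\in S:\sigma_i\ne\sigma_i^0\}$ solves $Y$.

**Proposition 2.7.** *If $u$ encodes $Y$ at accuracy $\kappa$, then every stable algorithm outputs a $\kappa$-maximizer of $H_N^u$ with probability $o(1)$.*

This is proved in Section 5.

## 3 The Main Construction

We now prove Theorem 1. Fix a sufficiently small $\theta>0$ and put $L=\log(1/\theta)$. All constants in this section are absolute. By Lemma 2.2, w.h.p.
$$
\|J_{AA}\|\le10\sqrt{\tau L}\qquad\text{whenever }\tau\ge\theta^3\text{ and }|A|\le\tau N.\tag{3.1}
$$

### 3.1 Phase 1: Finding Soft Spins

Run the algorithm of Proposition 2.1 with $\delta=\theta^{10}$ to get $\sigma^0,\sigma^1$, and make the further query $J\sigma^0$. Let $\mathcal F$ be the resulting query $\sigma$-algebra, in which we include $h$ and $g-g^\top$. The local fields
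$$
\ell_i=\sigma_i^0\,(J\sigma^0+h)_i
$$
are $\mathcal F$-measurable. For $y\subseteq[N]$, let $\sigma^{(y)}$ be $\sigma^0$ with the spins in $y$ reversed. Then
$$
\Delta(y):=\tfrac12\big(H_N(\sigma^{(y)})-H_N(\sigma^0)\big)=\langle y,\widetilde Jy\rangle-\langle\ell,y\rangle\le\theta^{10}N,\tag{3.2}
$$
where the inequality holds for all $y$ w.h.p.

Physics predicts that a fraction of order $\phi^2$ of the local fields lie below $\phi$ [PP79, MW15]. We need this up to logarithms. The lower bound comes from the second point $\sigma^1$. The upper bound is a rigorous version of the stability argument in those papers.

**Lemma 3.1.** *There is a constant $C_1$ such that each of the following holds w.h.p.*

*(a) $\sum_i(\ell_i)_-\le\theta^4N$.*

*(b) At least $\theta^2N/2$ sites have $|\ell_i|\le30\theta\sqrt L$.*

*(c) For any fixed $\phi\ge\theta$, at most $C_1L\phi^2N$ sites have $\ell_i\le\phi$.*

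*Proof.* (a) Let $y$ contain each site with $\ell_i<0$ independently with probability $\theta^5$. W.h.p. $\|J\|\le3$ and $\sum_i|J_{ii}|=o(N)$. Averaging (3.2) over $y$ gives
$$
\theta^5\sum_i(\ell_i)_--3\theta^{10}N-o(N)\le\theta^{10}N.
$$
Thus $\sum_i(\ell_i)_-\le5\theta^5N\le\theta^4N$.

(b) Let $A$ be the set where $\sigma^0$ and $\sigma^1$ differ, so $\theta^2N\le|A|\le2\theta^2N$. Since $\sigma^1$ is a $\theta^{10}$-maximizer, $\Delta(A)\ge-\theta^{10}N$. By (3.1) and (a),
$$
\sum_{i\in A}|\ell_i|\le10\sqrt{2\theta^2L}\,|A|+\theta^{10}N+2\theta^4N\le15\theta\sqrt L\,|A|.
$$
Markov's inequality gives the claim.

(c) Put $C_1=16/(c_1\zeta^2)$ and $\beta=C_1L\phi^2$. We may assume $\beta<1$. Apply Proposition 2.5 with $\lambda=0$ to the set $B$ of the $\lfloor\beta N\rfloor$ sites with smallest $\ell_i$. Since $\log(e/\beta)\le3L$, we have $n\ge4\phi^2N/\zeta^2$. By Lemma 2.3(a), w.h.p. some $x\subseteq S$ has
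$$
\langle x,\widetilde Jx\rangle\ge0.998E_*/\sqrt N\ge\zeta n\sqrt{n/N}\ge2\phi n.
$$
If (c) failed, every site of $B$ would have $\ell_i\le\phi$. Then $\Delta(x)\ge\phi n\ge\theta^3N$, contradicting (3.2). ∎

### 3.2 Phase 2: Pinning the Other Spins

Let $\beta=\theta^2/2$, and let $B$ consist of the $\lfloor\beta N\rfloor$ sites with smallest $|\ell_i|$. Apply Proposition 2.5 with $\lambda=\Lambda$ to obtain $S$, $Y$ and $\mathcal G$. Here $n=\lfloor\alpha N\rfloor$, where
$$
\frac{c_1\theta^2}{6L}\le\alpha:=\frac{c_1\beta}{\log(e/\beta)}\le\frac{\theta^2}{L}.\tag{3.3}
$$
Put $K=900/\zeta$ and $b=K\theta\sqrt L$. The perturbation is $u_i=\sigma_i^0w_i$, where
$$
w_i=\begin{cases}-\ell_i-2\Lambda k/\sqrt{nN},&i\in S,\\[2pt] b^3/\max(\ell_i,b)^2,&i\notin S.\end{cases}
$$
It is $\mathcal G$-measurable. On $S$ it replaces the local field by the linear term in (2.2). Off $S$ it reinforces $\sigma^0$, most strongly at the spins that are easiest to flip.

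**Lemma 3.2.** *W.h.p., $\|u\|_\infty\le b$ and $\|u\|_1\le C_2\theta^3L^{7/2}N$ for a constant $C_2$.*

*Proof.* On $S$, Lemma 3.1(b) gives $|w_i|\le30\theta\sqrt L+2\Lambda\sqrt\alpha\le b$. By (3.3),
$$
\sum_{i\in S}|w_i|\le b\alpha N\le b^3N/L^2.\tag{3.4}
$$
Off $S$ we have $0<w_i\le b$. For $0\le j\le\lceil\log_2(1/b)\rceil$, consider the sites off $S$ with $2^{j-1}b<\max(\ell_i,b)\le2^jb$. By Lemma 3.1(c), they contribute at most
$$
4^{1-j}b\cdot C_1L4^jb^2N=4C_1Lb^3N .
$$
There are at most $2L$ values of $j$, and the remaining sites have $w_i\le b^3$. The total is $O(L^2b^3N)$, as claimed. ∎

Define
$$
\Delta^u(y)=\tfrac12\big(H_N^u(\sigma^{(y)})-H_N^u(\sigma^0)\big)=\Delta(y)-\langle w,y\rangle,\qquad\mathsf E=\frac{E_*}{\sqrt N}=(1000+o(1))\,\zeta\alpha^{3/2}N.
$$
The next lemma controls flips outside $S$ at all scales, including those that lead to distant approximate maximizers of $H_N$.

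**Lemma 3.3.** *W.h.p., all $x\subseteq S$ and $z\subseteq[N]\setminus S$ satisfy*
$$
\Delta^u(x+z)\le\max\big\{0,\ \Delta^u(x)+0.001\mathsf E-b|z|/4\big\}.
$$

*Proof.* Let $t=|z|$ and $r=15\sqrt{L\max(\alpha,t/N)}$. Since $\alpha\ge\theta^3$, (3.1) shows that the principal submatrix of $\widetilde J$ on $x\cup z$ has norm at most $r$.

*Case 1: $r\le b/4$.* Off $S$ we have $\ell_i+w_i\ge b-(\ell_i)_-$. By Lemma 3.1(a),
$$
\begin{aligned}
\Delta^u(x+z)-\Delta^u(x)&\le2r\sqrt{nt}+rt-bt+\theta^4N\\
&\le\big(2r\sqrt{nt}-bt/2\big)-bt/4+\theta^4N.
\end{aligned}
$$
If $t\ge\alpha N$, the bracket is non-positive. Otherwise $r^2=225\alpha L$. Maximizing over $t$ and using $\sqrt\alpha L\le b/K$, the bracket is then at most
$$
\frac{2r^2n}{b}\le\frac{450\alpha^2LN}{b}\le\frac{450}{K}\alpha^{3/2}N=\frac\zeta2\alpha^{3/2}N.
$$
Since $\theta^4\le\zeta\alpha^{3/2}/4$ for small $\theta$, the claim follows.

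*Case 2: $r>b/4$.* As $15\sqrt{\alpha L}\le15\theta\le b/4$, we have $t>\alpha N$. Hence $t=r^2N/(225L)$, and $y=x+z$ has $|y|\le2t$.

Suppose first that at least half the sites of $z$ have $\ell_i\ge6r$. Then
$$
\Delta(y)\le2tr-3tr+\theta^4N\le\theta^4N-\frac{b^3N}{14400L}.
$$
Otherwise at least half of them have $\ell_i<6r$. Since $6r>b$, these sites have $w_i\ge b^3/(36r^2)$, and so
$$
\langle w,z\rangle\ge\frac{tb^3}{72r^2}=\frac{b^3N}{16200L}.
$$
We always have $\Delta(y)\le\theta^4N$ and $\langle w,z\rangle\ge0$. In both situations, (3.4) therefore gives
$$
\Delta^u(y)\le\theta^4N-\frac{b^3N}{16200L}+\frac{b^3N}{L^2},
$$
which is negative for small $\theta$. ∎

### 3.3 Locating the Approximate Maximizers

*Proof of Theorem 1.* Choose $\theta$ with $C_2\theta^3L^{7/2}=\varepsilon$, and put $\kappa=20\zeta\alpha^{3/2}$. For small $\varepsilon$ we have $L\le\log(1/\varepsilon)$ and $b^3\le\varepsilon$. Thus (3.3) gives $\kappa\ge c\varepsilon/\log^5(1/\varepsilon)$, and Lemma 3.2 gives the norm bounds w.h.p. On the $\mathcal G$-measurable event that they fail, we reset $u=0$. Every step takes polynomial time.

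Let $\Delta_0=\Lambda k^2/\sqrt{nN}\ge0$. By (2.2) and the definition of $w$, w.h.p.
$$
\big|\Delta^u(x)-\Delta_0-F(x)/\sqrt N\big|\le0.001\mathsf E\qquad\text{for all }x\subseteq S.\tag{3.5}
$$
Together with Lemmas 2.4 and 3.3, this gives
$$
0.998\mathsf E\le\max\Delta^u-\Delta_0\le1.004\mathsf E.\tag{3.6}
$$
Now let $\sigma^{(x+z)}$ be a $\kappa$-maximizer of $H_N^u$, with $x\subseteq S$ and $z$ disjoint from $S$. Since $\kappa N/2=(0.01+o(1))\mathsf E$, we have $\Delta^u(x+z)\ge\Delta_0+0.987\mathsf E>0$. Lemma 3.3 and (3.5) imply
$$
F(x)/\sqrt N\ge0.985\mathsf E+b|z|/4.\tag{3.7}
$$
So $x$ solves $Y$, which is the third condition in Definition 2.6. The first holds by construction. The second follows from Proposition 2.5(a) and the identity $g=\sqrt{N/2}\,J+(g-g^\top)/2$. Hence $u$ encodes $Y$ at accuracy $\kappa$, and Proposition 2.7 proves (a).

For (b), combine (3.7) with $\max F\le1.002E_*$. This gives $|z|\le0.08\mathsf E/b=O(\alpha N/L)$, which is at most $k/100$ for small $\theta$. Thus $x+z$ is within Hamming distance $k/50$ of $\bar x$.

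By Lemma 2.3(b) with $t=1$, w.h.p. no two of the sets $\bar x$ arising in this way are at distance in $[1.2k,1.4k]$. We may therefore take $\nu_1=1.25\rho\alpha$ and $\nu_2=1.35\rho\alpha$. Finally, by (3.5) and (3.6), the two disjoint sets in Lemma 2.3(a) give $\kappa$-maximizers at distance $2k>\nu_2N$. ∎

## 4 Mixed Models

For a general mixture we have no algorithm to supply soft spins. Instead we remove a few sites, pin a ground state of the remaining system, and use those removed sites whose cavity fields are small.

*Proof of Theorem 3.* Let $\mu\in(0,1/2)$ be small, $m=\lfloor\mu N\rfloor$, and $q=1-m/N$. Constants in this proof may depend on $(\xi,\mathcal L_h,\varepsilon)$ but not on $\mu$. Write points as $(v,\tau)$ with $v\in\mathbb R^m$ and $\tau\in\Sigma_{N-m}$, and let $\tau^0$ maximize $H_N(0,\cdot)$.

Let $\mathcal F_0$ be generated by $h$ and the couplings with no index in $[m]$. The Gaussian process $\Gamma(v,\tau)=\widetilde H_N(v,\tau)-\widetilde H_N(0,\tau)$ is independent of $\mathcal F_0$ and has covariance
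$$
N\xi\Big(\frac{\langle v,v'\rangle+\langle\tau,\tau'\rangle}N\Big)-N\xi\Big(\frac{\langle\tau,\tau'\rangle}N\Big).\tag{4.1}
$$

*Pinning outside $[m]$.* Set $u=\varepsilon\tau^0$ there. Let $v\in\Sigma_m$, and let $\tau$ differ from $\tau^0$ in $t\ge1$ places. By (4.1), $\Gamma(v,\tau)-\Gamma(v,\tau^0)$ has variance at most $4\xi''(1)\mu t$. There are at most $2^m(eN/t)^t$ such pairs $(v,\tau)$. A union bound and the optimality of $\tau^0$ show that w.h.p., for all $(v,\tau)$,
$$
H_N^u(v,\tau)-H_N^u(v,\tau^0)\le\big(C\sqrt{\mu tm}-\varepsilon t\big)+\big(Ct\sqrt{\mu\log(eN/t)}-\varepsilon t\big)\le C'\mu^2N.\tag{4.2}
$$
Indeed, the first bracket is at most $C^2\mu m/(4\varepsilon)$. For small $\mu$, the second is negative when $t\ge\mu^2N$ and is at most $\mu^2N$ otherwise.

*The model on $[m]$.* Expanding in powers of $v$ gives
$$
\Gamma(v,\tau^0)=\langle a,v\rangle+\tfrac s2\langle v,Jv\rangle+\Gamma_3(v),\qquad s=\sqrt{\xi''(q)m/N}.
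$$
By (4.1), the three terms are independent given $\mathcal F_0$. The $a_i$ are i.i.d. $\mathsf N(0,\xi'(q))$, the matrix $\sqrt mJ$ is $\mathrm{GOE}(m)$, and $\Gamma_3(v)$ has variance at most $\xi'''(1)\mu^3N$ on $\Sigma_m$. In particular $\max_{\Sigma_m}|\Gamma_3|\le C\mu^2N$ w.h.p.

Given $\mathcal F_0$, the standardized entries of $J$ are orthonormal linear functionals of the remaining couplings. Hence $g$ is the sum of an isometric image of these entries and a component $g^\circ$, with $(\mathcal F_0,g^\circ)$ independent of $J$. Put $v_i^0=\operatorname{sign}(a_i+h_i)$. Then $\mathcal F_0$, $g^\circ$ and $Jv^0$ generate a query $\sigma$-algebra in dimension $m$. With respect to it, the quantities
$$
\ell_i=|a_i+h_i|/s+(\widetilde J\mathbf 1)_i,\qquad\text{where }\widetilde J_{ij}=v_i^0v_j^0J_{ij},
$$
are measurable.

Since $\xi'(q)\in[\xi'(1/2),\xi'(1)]$, there is a constant $\beta>0$ such that w.h.p. at least $2\beta m$ sites of $[m]$ have $|a_i+h_i|\le\varepsilon/2$. When $\|J\|\le3$, at most $\beta m$ sites have $|(\widetilde J\mathbf 1)_i|>3/\sqrt\beta$. Let $B$ consist of the $\lfloor\beta m\rfloor$ sites with smallest $|\ell_i|$. W.h.p. they all satisfy $s|\ell_i|\le\varepsilon/2+3s/\sqrt\beta$.

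Apply Proposition 2.5 in dimension $m$, with $\lambda=\Lambda$, to $v^0$ and $B$. For $i\in[m]$ set $u_i=sv_i^0w_i$, where
$$
w_i=-\ell_i-2\Lambda k/\sqrt{nm}\quad(i\in S),\qquad w_i=\varepsilon/s\quad(i\notin S).
$$
For small $\mu$ we have $\|u\|_\infty\le\varepsilon$ w.h.p. Otherwise we reset $u=0$. The first two conditions of Definition 2.6 hold with $\sigma^0=(v^0,\tau^0)$.

*The approximate maximizers.* Let $v$ be $v^0$ reversed on $y=x+z$, with $x\subseteq S$ and $z\subseteq[m]\setminus S$. Up to an additive term that does not depend on $y$,
$$
H_N^u(v,\tau^0)=2s\big[\langle y,\widetilde Jy\rangle-\langle\ell+w,y\rangle\big]+\Gamma_3(v).
$$
When $\|J\|\le3$, passing from $x$ to $x+z$ increases the bracket by at most
$$
12\sqrt{m|z|}-\varepsilon|z|/s\le36ms/\varepsilon.
$$
After multiplication by $2s$, this is again $O(\mu^2N)$.

On the other hand, $\mathsf E=2sE_*/\sqrt m$ is at least a constant times $\mu^{3/2}N$. For small $\mu$, the $O(\mu^2N)$ errors therefore sum to at most $0.001\mathsf E$. By (2.2) and (4.2), w.h.p. there is a number $H_0$ such that
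$$
H_N^u(v,\tau)\le H_0+\big(F(x)/E_*+0.002\big)\mathsf E
$$
for all $(v,\tau)\in\Sigma_N$. When $z=\varnothing$ and $\tau=\tau^0$, the reverse inequality holds with $-0.002$ in place of $0.002$.

By Lemma 2.4, every point within $0.01\mathsf E$ of the maximum has $F(x)\ge0.985E_*$, so $x$ solves $Y$. Thus $u$ encodes $Y$ at some accuracy $\kappa>0$, and Proposition 2.7 completes the proof. ∎

## 5 Impossibility of Approximate Maximization

We use the ensemble overlap gap method of [CGPR19, GJW24], resampling $Y$ while the field stays fixed. The correlation inequality that makes the success probability $o(1)$ is a version of [HS25, Lemma 3.1].

*Proof of Proposition 2.7.* Let $\mathcal H$ be generated by $\mathcal G$, the algorithm's seed and its rounding variables. It is independent of $Y$. Given $\mathcal H$, the algorithm's output is a function of $Y$ through $g=\Psi(Y)$. Write $f(Y)$ for the output before rounding, and $x(Y)$ for the set of sites in $S$ where the rounded output differs from $\sigma^0$. It suffices to show that $x(Y)$ solves $Y$ with probability $o(1)$. Suppose instead that this probability is at least $p>0$ along a subsequence.

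View $Y$ as a standard Gaussian vector, whose norm is $\|Y\|_F/\sqrt2$. The map $\Psi$ is then affine and $1$-Lipschitz. In both cases of Definition 1.1,
$$
\mathbb E\|\nabla_Yf\|_F^2\le CDN.
$$
For polynomials this follows from the Hermite expansion given $\mathcal H$. For Lipschitz maps it holds because the Jacobian has rank at most $N$. We may assume $D\ge1$.

For an even integer $T$, let $Y^0,\dots,Y^T$ be a stationary Ornstein–Uhlenbeck chain with one-step correlation $e^{-3/T}$, independent of $\mathcal H$. The Hermite expansion gives $\mathbb E\|f(Y^0)-f(Y^1)\|^2\le6CDN/T$. Averaging over the rounding variables and applying Cauchy–Schwarz,
$$
\mathbb E\|x(Y^0)-x(Y^1)\|_1\le\tfrac N2\sqrt{6CD/T}.
$$
Since $k$ is proportional to $N$, we can choose an even $T=O(D)=o(N)$ such that $\|x(Y^0)-x(Y^1)\|_1>k/10$ with probability at most $p^2/2$.

Let $\chi(Y,Y')$ be the indicator that $x(Y)$ solves $Y$, that $x(Y')$ solves $Y'$, and that $\|x(Y)-x(Y')\|_1\le k/10$. The Ornstein–Uhlenbeck kernel is positive semidefinite, so the first two events hold together with probability at least $p^2$. Hence $\mathbb E\chi(Y^0,Y^1)\ge p^2/2$.

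Given $\mathcal H$, the operator $(\mathcal T\varphi)(Y^0)=\mathbb E[\chi(Y^0,Y^1)\varphi(Y^1)\mid Y^0,\mathcal H]$ is self-adjoint on Gaussian $L^2$. Apply Jensen's inequality to its spectral measure at the constant function $1$, and then to the average over $\mathcal H$. Since $T$ is even, this gives
$$
\mathbb E\prod_{j<T}\chi(Y^j,Y^{j+1})=\mathbb E\langle1,\mathcal T^T1\rangle\ge\big(\mathbb E\langle1,\mathcal T1\rangle\big)^T\ge(p^2/2)^T=e^{-o(N)}.\tag{5.1}
$$

Suppose the product equals $1$, and put $q_j=\langle\bar x(Y^0),\bar x(Y^j)\rangle/k$. Consecutive sets $\bar x(Y^j)$ are within Hamming distance $0.12k$. Thus $q_0=1$ and $|q_{j+1}-q_j|\le0.06$. It follows that either some $q_j$ lies in $[0.3,0.4]$, or $q_T>0.4$. As $e^{-3}<0.05$, Lemma 2.3(b) bounds the probability of these alternatives by $(T+1)e^{-k}$. This contradicts (5.1). ∎

*Proof of Theorem 2.* Given $Y^*\sim\mathrm{GOE}(n)$, choose $N$ with $\lfloor\alpha N\rfloor=n$. Sample $(g,h)$ and run the construction of Section 3, which yields $u,\sigma^0,S$ and $\Psi$ in polynomial time. Since $Y$ is independent of $\mathcal G$, replacing $Y$ by $Y^*$ does not change the joint law of $(h,u,\sigma^0,S,\Psi,Y)$.

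Run the assumed algorithm on $(\Psi(Y^*),h,u)$, and let $x$ be the set of sites in $S$ where its output differs from $\sigma^0$. With probability at least $p-o(1)$, $x$ solves $Y^*$. Output $\bar x$. By Lemma 2.3(a), its value is then at least $0.97/1.001>0.969$ times the optimum, outside an event of probability $o(1)$. ∎

## 6 Proof of Lemmas 2.3 and 2.4

The moment calculations parallel those of [GL18]. The use of concentration to strengthen a weak second moment bound is due to Frieze [Fri90].

*Proof of Lemma 2.3.* For a $k$-set $x$, put $X(x)=\langle x,Yx\rangle/(\sqrt2k)$. These are standard Gaussians, with correlation $q^2$ when $\langle x,x'\rangle=qk$. Put $s=k\log(1/\rho)$. Then $E_*/(\sqrt2k)$ is at least $\sqrt{2s}$ and equals $(1+o(1))\sqrt{2s}$. The ratio $s/k$ is as large as we wish when $\rho$ is small.

We use two elementary facts.

- Standard Gaussians with correlation $r\ge0$ both exceed $y\ge0$ with probability at most $e^{-y^2/(1+r)}$.
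- Two independent uniform $k$-subsets of an $n'$-set meet in $qk$ points with probability at most $2^k(k/n')^{qk}$.

(a) There are at most $e^{s+2k}$ $k$-sets, so w.h.p. $\max X\le\sqrt{2s+5k}$. This gives the upper bound.

For the lower bound, restrict to a fixed set of $n'=\lfloor n/2\rfloor$ indices, and put $s'=k\log(n'/k)\ge s-k$. Let $Z$ count its $k$-subsets with $X(x)\ge\sqrt{2s'}$. Each has this property with probability at least $e^{-s'}/n$. Therefore
$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le n^2\sum_{q\in\{0,1/k,\dots,1\}}2^k\exp\Big(s'\Big(2-q-\frac2{1+q^2}\Big)\Big)\le n^32^k,
$$
where we used
$$
(2-q)(1+q^2)=2-q(1-q)^2.\tag{6.1}
$$
Hence $\mathbb P(Z>0)\ge n^{-3}2^{-k}$. The restricted maximum of $X$ has sub-Gaussian tails about its mean with variance proxy $1$. Its mean is thus at least $\sqrt{2s'}-\sqrt{2k\log2+6\log n}$, and w.h.p. it exceeds $\sqrt{2s'}-2\sqrt k$. Applying this to two disjoint sets of $n'$ indices proves (a).

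(b) There are at most $e^{(2-q)s+5k}$ pairs of $k$-sets with overlap $q$. Each pair meets both energy thresholds with probability at most $\exp(-1.88s/(1+tq^2))$, because $2(0.97)^2>1.88$.

For $q\in[0.3,0.4]$, (6.1) gives $(2-q)(1+tq^2)\le1.86$. For $t\le0.05$ and $q\ge0.3$, this product is at most $1.7\cdot1.05<1.86$. In either case, the expected number of offending pairs is at most $(k+1)e^{-0.01s+5k}$. This is at most $e^{-k}$ for small $\rho$. ∎

*Proof of Lemma 2.4.* Assume $\|Y\|\le3\sqrt n$ and $F(x)\ge0$. Then $\big||x|-k\big|\le(3/\Lambda)^{1/2}n$, and so
$$
|\langle x,Yx\rangle-\langle\bar x,Y\bar x\rangle|\le\|Y\|\,\|x-\bar x\|\,\|x+\bar x\|\le6(3/\Lambda)^{1/4}n^{3/2}.
$$
Choose $\Lambda$ with $(3/\Lambda)^{1/2}\le\rho/200$ and $6(3/\Lambda)^{1/4}\le\zeta$. Then $\big||x|-k\big|\le k/100$ and $F(x)\le\langle\bar x,Y\bar x\rangle+0.001E_*$. Both claims now follow from Lemma 2.3(a). ∎

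## 7 Proof of Proposition 2.5

Conjugation by $\operatorname{diag}(\sigma^0)$ preserves the conditional description (2.1) and the bound of Lemma 2.2, so we may take $\sigma^0=\mathbf 1$. With $Z$ a standard Gaussian, set
$$
\eta=(\zeta/18)^2,\qquad p_0=\mathbb P\big(|Z+\Lambda/\sqrt\eta|\le1\big),\qquad c_2=p_0(\zeta/120)^2,\qquad c_1=c_2p_0/4.
$$
Let $a=c_2/\log(e/\beta)$ and $m=\lfloor a\beta N/2\rfloor$, so that $n=(p_0/2+o(1))m$.

**Step 1: subsampling.** The set $B$ depends on $J$, so $J_{BB}$ need not be Gaussian. We weaken this dependence by passing to a small random subset.

Given $\mathcal F$, the norm of $(P^\perp JP^\perp)_{BB}$ is stochastically dominated by that of an independent copy of $J$ compressed to $|B|$ dimensions. It is thus at most $3\sqrt\beta$ w.h.p. By (2.1) and Lemma 2.2, w.h.p.
$$
\|M_{BB}\|\le8\sqrt{\beta\log(e/\beta)}.\tag{7.1}
$$

Let the columns of $Q$ be an orthonormal basis for the sum of the ranges of $P_{BB}$ and $M_{BB}$. There are at most $3d$ columns, so the rows $q_i$ satisfy $\sum_i\|q_i\|^2\le3d$. Discard the at most $3d\sqrt N$ indices with $\|q_i\|^2>N^{-1/2}$. Keep each remaining index of $B$ independently with probability $a$.

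The sum of $q_iq_i^\top$ over the kept indices has mean $\preceq aI$. Its expected squared Frobenius distance from its mean is at most $3dN^{-1/2}$. So w.h.p. this sum has norm at most $2a$, and at least $m$ indices are kept. If either of these fails, we stop.

Let $A$ consist of the first $m$ kept indices. We have $M_{BB}=Q(Q^\top M_{BB}Q)Q^\top$, and likewise for $P_{BB}$. It follows that
$$
\|P_{AA}\|\le2a,\qquad\|M_{AA}\|\le2a\|M_{BB}\|.\tag{7.2}
$$

**Step 2: extracting an exact GOE matrix.** Let $I_A:\mathbb R^A\to\mathbb R^N$ be the inclusion, and put
$$
R=(I-P_{AA})^{1/2},\qquad U=P^\perp I_AR^{-1},\qquad G=\sqrt N\,U^\top JU.
$$
Then $U^\top U=I$ and $PU=0$. Let $\mathcal F'$ be generated by $\mathcal F$ and the subsample. Given $\mathcal F'$, the matrix $G$ is $\mathrm{GOE}(m)$ and is independent of $J^\circ=J-N^{-1/2}UGU^\top$.

By (2.1), $\sqrt NJ_{AA}=\sqrt NM_{AA}+RGR$. Also $\|I-R\|\le2a$, so $\|RGR-G\|\le4a\|G\|$. Together with (7.1) and (7.2), this shows that w.h.p.
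$$
\|\sqrt NJ_{AA}-G\|\le28a\sqrt{\beta N\log(e/\beta)}=(56+o(1))\sqrt{c_2n/p_0}\le\frac\zeta2\sqrt n.\tag{7.3}
$$

**Step 3: selecting a block with negative mean.** We split $G$ into two independent parts, as in the Gaussian cloning of [BBH18], and let the selection see only the smaller part. For a fresh $\widehat G\sim\mathrm{GOE}(m)$, put
$$
G'=\sqrt\eta\,G+\sqrt{1-\eta}\,\widehat G,\qquad G''=\sqrt{1-\eta}\,G-\sqrt\eta\,\widehat G.
$$
These are independent $\mathrm{GOE}(m)$ matrices with $G=\sqrt\eta\,G'+\sqrt{1-\eta}\,G''$.

Put $\lambda'=\lambda/\sqrt\eta$. Scan $A$ once in increasing order, and accept its first element as $i_1$. After $i_1,\dots,i_{j-1}$ have been accepted, give the next candidate $i$ the score
$$
(j-1)^{-1/2}\sum_{l<j}G'_{i,i_l}.
$$
Accept it as $i_j$ if the score is within $1$ of $-\lambda'\sqrt{(j-1)/n}$.

Each score uses entries not examined before, so it is a standard Gaussian independent of the past. The acceptance probability is always at least $p_0$. Since $n=(p_0/2+o(1))m$, w.h.p. we accept $n$ indices, and these form $S$. If the scan ends sooner, we stop.

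Condition on all the scores, and let $s_j$ be the score of $i_j$. The components of the rows $(G'_{i_j,i_l})_{l<j}$ orthogonal to $\mathbf 1$ keep their original independent Gaussian laws, and so do the diagonal entries. Replace each $s_j$ by a fresh standard Gaussian $s_j'$ and leave these other components unchanged. This turns $G'_{SS}$ into a matrix $W\sim\mathrm{GOE}(n)$.

The symmetric matrix $G'_{SS}+\lambda'n^{-1/2}\mathbf 1\mathbf 1^\top-W$ has diagonal entries $\lambda'n^{-1/2}$. In row $j$, each of its $j-1$ entries left of the diagonal has absolute value at most $(1+|s_j'|)/\sqrt{j-1}$. Its squared Frobenius norm is therefore at most
$$
\lambda'^2+2\sum_{j=2}^n(1+|s_j'|)^2,
$$
which is at most $9n$ w.h.p. Since also $\|W\|\le3\sqrt n$ w.h.p., we obtain
$$
\|G'_{SS}+\lambda'n^{-1/2}\mathbf 1\mathbf 1^\top\|\le6\sqrt n.\tag{7.4}
$$

**Step 4: conclusion.** Put $Y=G''_{SS}$. Let $\mathcal G$ be generated by $\mathcal F'$, $J^\circ$, $G'$ and the entries of $G''$ outside $S\times S$. The set $S$ is determined by $\mathcal F'$ and $G'$, so the conditional law of $Y$ given $\mathcal G$ is $\mathrm{GOE}(n)$. Part (a) holds with $V$ equal to $(1-\eta)^{1/4}$ times the columns of $U$ indexed by $S$.

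If we stopped in Step 1 or Step 3, we instead let $S$ be the first $n$ elements of $B$ and draw $Y$ afresh. On that event we include all other data in $\mathcal G$ and take $J_0=J$ and $V=0$. Thus (a) and the independence of $Y$ from $\mathcal G$ hold exactly.

Finally, (7.4) and $\|Y\|\le3\sqrt n$ give w.h.p.
$$
\|G_{SS}-Y+\lambda n^{-1/2}\mathbf 1\mathbf 1^\top\|\le6\sqrt{\eta n}+3\eta\sqrt n\le\frac\zeta2\sqrt n.
$$
Adding (7.3) proves (b). All four steps take polynomial time. ∎
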